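# Out of the Past: Certifying Reviewer Assignments from Historical Affinities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conferences assign reviewers using predicted affinities, and would like to know how good the assignment really is before reviewing starts. Historical data is hard to use for this purpose, because an assignment selects a tiny, atypical set of pairs through a computation that may be unstable. We show that instability is no obstacle. Suppose that the $n$ papers and $m$ reviewers of a venue are drawn independently from unknown distributions, and that loads are bounded. For every assignment algorithm that does not see the validation labels, $T$ random labelled pairs from a past venue of the same size and distribution determine the true welfare of the current assignment to root mean square error $O(\sqrt{m/T+\log(nm)/n})$. We assume nothing about the predictor, and only that true affinities are bounded. The estimator runs in polynomial time, using the algorithm as a black box. Its worst-case error is optimal up to a constant factor when $n=m$ and loads are one.

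We also study forecasts that use only the pairs assigned at one past venue. For $m=O(n)$, we give a rule, which may leave some review slots empty, that loses $O(\varepsilon)$ predicted welfare and whose true welfare can be forecast to within $\tilde O(1/(\varepsilon\sqrt n))$. For rules that read only the current venue, this tradeoff is optimal up to a logarithmic factor.

## 1 Introduction

Large conferences match reviewers to papers automatically. A model predicts an affinity for each pair, and an optimizer chooses an assignment with high predicted welfare. The predictions are noisy, and the optimizer favors exactly those pairs whose affinity was overestimated. Predicted welfare is therefore a poor guide to true welfare.

Cousins, Payan and Zick [1] proposed to *certify* true welfare. They build an uncertainty set that probably contains the true affinities, and evaluate an assignment at the worst point of that set. Their inductive construction needs no labels from the current venue. It treats papers and reviewers as random, and measures the predictor's square error on historical pairs.

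That certificate is uninformative for integral assignments. Suppose that there is no sampling bias and that each paper needs $k$ reviewers. At confidence $1-\delta$, their set is a ball around the predictions with squared radius at least $nm\sqrt{\ln(1/\delta)/(2m)}$. Setting every assigned affinity to zero moves a squared distance of at most $nk$. Hence, once $m\ge 2k^2/\ln(1/\delta)$, no integral assignment has positive certified welfare, even with a perfect predictor and unlimited history.

A natural repair is to rerun the assignment algorithm on last year's venue and measure how well it does there. This also fails. We show that the true welfare of the standard linear program (LP) can differ by a constant between two independent venues of any size.

We ask whether history can certify the assignment actually made, and how much history is needed.

### 1.1 Our Contributions

Throughout, papers and reviewers are i.i.d., and true affinity is an arbitrary fixed function with values in $[0,1]$. In this summary, loads are bounded by a constant.

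Our main result is a *transfer theorem* (Theorem 2). Take any assignment algorithm that does not see the validation labels. From its output on the current venue, we compute nonnegative weights of bounded load on the pairs of a past venue. For every true affinity function, the past welfare of these weights matches the current welfare of the assignment to root mean square error $O(\sqrt{\log(nm)/n})$. The computation takes polynomial time and uses neither labels nor knowledge of the distributions. It does need to run the algorithm on mixtures of the two venues.

Consequently, $T$ random historical labels give error $O(\sqrt{m/T+\log(nm)/n})$, and $T$ chosen historical labels give error $O(\sqrt{1/T+\log(nm)/n})$ (Theorem 3). The first bound also holds for independent historical pairs, the model of [1]. For a past venue with random labels, both terms are necessary in the worst case, including the logarithm (Theorem 4).

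Review quality is observed only on assigned pairs, so we also consider forecasts based on those pairs alone. We give a rule that loses $O(\varepsilon)$ predicted welfare, possibly leaving slots empty. When $m=O(n)$, its true welfare repeats from one venue to the next to within $O(\log n/(\varepsilon\sqrt n))$ (Theorem 5). For small $\varepsilon$, any such rule that reads only the current venue has worst-case forecast error $\Omega(\min\{1,1/(\varepsilon\sqrt n)\})$ (Theorem 6). The best sum of loss and forecast error is thus $\tilde\Theta(n^{-1/4})$.

The results are theoretical, and we have not optimized constants or running times. Proofs appear in the appendix.

### 1.2 Related Work

Lobo et al. [2] extend the framework of [1] to fair allocation and other risk measures. Saveski et al. [3] evaluate alternative assignments of a venue from the reviews of that same venue. Their method relies on randomness in the deployed assignment, which can be increased by regularization [4]. We evaluate an assignment that shares no paper or reviewer with the labelled data.

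The closest work in technique is that of Chen, Valiant and Valiant [5]. Given a distribution over sample sets and target sets, they use semidefinite programming to find a nearly optimal estimator, among those linear in the observed values, for worst-case data. Our program is of their type, and it is also related to kernel balancing [6]. Such a program need not have a small value. Our contribution is to prove that it does, for every assignment algorithm. The proof uses covers obtained from perceptron mistake bounds, an idea we take from Zhang [7]. Hiding the real data among simulated copies is standard in Monte Carlo testing [8].

Theorem 5 follows the usual route from stability to generalization [9]. Its rule is a form of entropic transport with soft capacities [10, 11]. Yoshida and Zhang [12] bound the $\mathcal L_1$ change of an entropy-regularized fractional matching of a general graph by $\tilde O(\sqrt{n/\varepsilon})$ under edge deletion. That is too large to give concentration. For bipartite graphs we obtain $\tilde O(1/\varepsilon)$, using a test-function argument in the style of Boccardo and Gallouët [13].

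## 2 Certifying an Assignment

A *venue* consists of $n\ge2$ papers drawn i.i.d. from $\mathcal D^{\mathcal P}$ and, independently, $m\ge2$ reviewers drawn i.i.d. from $\mathcal D^{\mathcal R}$. For distributions without atoms, this agrees with the sampling model of [1]. We have a *current* venue and an independent *past* venue.

True affinity is a fixed, unknown, measurable function $f^*(p,r)\in[0,1]$. Its matrices on the current and past venues are $S^*$ and $S^\circ$. A *label* is an observed value of $f^*$.

An *assignment* is a matrix $A\in\{0,1\}^{n\times m}$ with row sums at most $k\le m$ and column sums at most $u$. Let $b=\max(k,u)$. Welfare is
$$W(A,S)=\frac1n\sum_{p,r}A_{p,r}S_{p,r},$$
and we use the same formula for real matrices $A$.

**Definition 1 (Assignment Algorithm).** An assignment algorithm is a measurable, possibly randomized map from the papers and reviewers of the two venues to an assignment for the current venue. It may use any fixed side information, such as a predictor $\hat f$ trained on separate data. It sees neither the validation labels nor their positions.

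The definition covers the LP, fair assignment algorithms and the robust algorithm of [1], with any further constraints such as exact coverage or conflicts of interest.

We write $N=4nm$ and $\ell=\ln(2N+1)$. The letters $c$ and $C$ denote positive absolute constants.

## 3 Transferring an Assignment to the Past

### 3.1 The Transfer Theorem

The *pool* consists of all $2n$ papers and $2m$ reviewers. Let $E$ be its set of $N$ pairs. A *split* $\omega$ orders the papers and the reviewers of the pool, and declares the first half of each to be current and the second half to be past.

Let $\mathcal H(\omega)\subseteq\mathbb R^E$ consist of the nonnegative matrices that are supported on the past pairs of $\omega$ and have all row and column sums at most $64b$. We view assignments as vectors in $\mathbb R^E$ too.

> **Algorithm 1: Transfer.**
> *Input:* both venues, the current assignment $A$, and access to the algorithm that produced it.
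>
> 1. Pool the venues, and renumber the papers and the reviewers uniformly at random.
> 2. Build a table of $J=2nN^2$ rows $(\omega_j,A_j)$. A uniformly random row $j^*$ holds the true split and $A$. Every other row holds an independent uniform split and the output of a fresh run of the algorithm on that split.
> 3. Using the table but not $j^*$, solve the following program to additive accuracy $1$:
> $$\min\sum_{e\in E}w_e\quad\text{s.t.}\quad \frac1J\sum_j(A_j-H_j)(A_j-H_j)^\top\preceq\operatorname{diag}(w),\qquad H_j\in\mathcal H(\omega_j).\tag{1}$$
> 4. Return $H=H_{j^*}$.

By a Schur complement, (1) is a semidefinite program of polynomial size.

**Theorem 2 (Transfer).** *For every assignment algorithm, Algorithm 1 runs in polynomial time and makes polynomially many calls to it. It returns a nonnegative matrix $H$ on the past venue with row and column sums at most $64b$. For all $\mathcal D^{\mathcal P}$, $\mathcal D^{\mathcal R}$ and $f^*$, and for $q=2$,*
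$$\Big(\mathbb E\,\big|W(A,S^*)-W(H,S^\circ)\big|^q\Big)^{1/q}\le 900\,b\sqrt{\frac{(q-1)\ell}{n}}.\tag{2}$$
*For each $q>2$, a finite but inefficient procedure with the same inputs returns such an $H$ satisfying (2).*

The proof bounds the value of (1) through its dual, which attaches a unit vector to each pair. The vector sum of the current assignment must then be close to the vector sum of some $H\in\mathcal H(\omega)$. If it were not, some halfspace would contain a large matching of the pool but no comparable matching of the past venue. A fixed matching, however, sends about a quarter of its pairs to the past, and few halfspaces need to be considered. This argument covers all matchings at once, so the algorithm's behavior is irrelevant.

### 3.2 Certificates from Historical Labels

It remains to estimate $W(H,S^\circ)$, a known linear function of past affinities.

**Theorem 3 (Inductive Certificates).** *For every assignment algorithm, each setting below admits an estimate $\hat W$, computable in polynomial time with black-box access to the algorithm. The bounds hold for all $\mathcal D^{\mathcal P}$, $\mathcal D^{\mathcal R}$ and $f^*$.*

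1. *Random labels. Given labels on $T$ independent uniform pairs of the past venue,*
$$\mathbb E\big(\hat W-W(A,S^*)\big)^2\le Cb^2\Big(\frac mT+\frac\ell n\Big).$$
2. *Chosen labels. If the estimator chooses the $T$ past pairs to be labelled, the bound is $Cb^2(1/T+\ell/n)$.*
3. *Independent pairs. Suppose that the history instead consists of $T\ge\max(n,m)$ labelled pairs drawn independently from $\mathcal D^{\mathcal P}\times\mathcal D^{\mathcal R}$, and that the algorithm reads only the current venue. Then the bound of part 1 holds.*

Chebyshev's inequality turns each bound into a confidence interval. For bounded loads and large venues, accuracy $\eta$ requires $O(1/\eta^2)$ random labels per reviewer, or $O(1/\eta^2)$ chosen labels in total.

In [1], historical pairs come from a biased distribution $\mathcal D'$, and the density $\alpha$ of $\mathcal D^{\mathcal P}\times\mathcal D^{\mathcal R}$ with respect to $\mathcal D'$ is known. If $\alpha\le\alpha_{\max}$, keep each pair with probability $\alpha/\alpha_{\max}$. Part 3 then applies to the kept pairs, whose expected number is $T/\alpha_{\max}$.

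### 3.3 Optimality

**Theorem 4 (Lower Bound for Certificates).** *Let $n=m$ be sufficiently large, $b=1$ and $T\ge1$. There are distributions and an assignment algorithm such that every estimator using $T$ random labels, even one that knows the distributions and the algorithm, satisfies*
$$\mathbb E\big(\hat W-W(A,S^*)\big)^2\ge c\min\Big\{1,\ \frac mT+\frac{\ln n}n\Big\}$$
*for some $f^*$.*

The term $m/T$ is needed even for the LP. The logarithmic term is attained by an algorithm that reads the unlabelled past venue, as Definition 1 permits.

## 4 Forecasting from Past Reviews Alone

Suppose now that the only labels are those of the pairs assigned at the past venue. We want a rule whose past true welfare forecasts its current true welfare.

### 4.1 A Predictable Assignment Rule

Let $\hat S$ be the matrix of a fixed predictor $\hat f$ with values in $[0,1]$. Pairs with $\hat S_e=0$ are never assigned, which accommodates conflicts. Write $b_v=k$ for papers and $b_v=u$ for reviewers. For $\varepsilon\in(0,1]$, set
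$$\tau=\frac{\varepsilon}{8\ell},\qquad \lambda=\frac{\varepsilon\tau}8,\qquad \psi(t)=\begin{cases}e^t&t\le0,\\ 1+t&t>0.\end{cases}$$

> **Algorithm 2: Predictable Assignment.**
>
> 1. Find prices $\pi\ge0$ on papers and reviewers that minimize
> $$\sum_{e:\hat S_e>0}\psi(t_e)+\sum_v b_v\Big(\pi_v+\frac\lambda2\pi_v^2\Big),\qquad\text{where } t_{(p,r)}=\frac{\hat S_{p,r}}\tau-\pi_p-\pi_r.$$
> 2. Set $x_e=\min(1,e^{t_e})$ if $\hat S_e>0$, and $x_e=0$ otherwise.
> 3. Round $x/(1+\varepsilon/4)$ by the method of Chekuri, Vondrák and Zenklusen [14], with parameter $\varepsilon/2$.

The quadratic term lets each capacity grow slightly with its price. A disturbance is therefore gradually absorbed as it travels along alternating paths.

**Theorem 5 (Forecasts from One Venue).** *For every $\hat S$, Algorithm 2 returns an assignment $A$ with*
$$\mathbb E\,W(A,\hat S)\ge\max_{A'}W(A',\hat S)-\varepsilon k.$$
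*Let $A$ and $A^\circ$ come from independent runs on the current and past venues. For all distributions, all $\hat f$ and $f^*$, and all $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$\big|W(A,S^*)-W(A^\circ,S^\circ)\big|\le\frac{Cb\ell}{\varepsilon}\cdot\frac{\sqrt{(n+m)\ln(2/\delta)}}{n}.$$

The rule may give a paper fewer than $k$ reviewers. Adding reviewers afterwards can only raise true welfare, so the lower end of the forecast remains valid.

### 4.2 The Price of Predictability

**Theorem 6 (Lower Bound for Forecasts).** *Let $n=m\ge2^{18}$, $b=1$ and $0\le\varepsilon\le2^{-22}$. There are distributions and a predictor with the following property. Take any algorithm that reads only the current venue and whose expected predicted welfare is within $\varepsilon$ of the expected optimum. Then, for some $f^*$, every forecast $\hat W$ that is independent of the current venue and its assignment satisfies*
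$$\mathbb P\Big(|\hat W-W(A,S^*)|\ge c\min\Big\{1,\frac1{\varepsilon\sqrt n}\Big\}\Big)\ge c.$$

At $\varepsilon=0$, the true welfare of the LP cannot be forecast to within a certain constant, however much history is available. Yet Theorem 3 estimates it with vanishing error once the unlabelled current venue is known and $T/m\to\infty$. It is therefore essential that Algorithm 1 looks at the current venue.

## 5 Extensions

The matrix $H$ does not depend on $f^*$, so (2) applies to every fixed $[0,1]$-valued function of a pair. The same weights thus estimate the welfare contributed by a subject area, or the number of poor matches per paper.

Higher moments let us compare many algorithms and return to the maximin framework of [1].

**Corollary 7 (Uncertainty Sets and Algorithm Selection).** *Let $A_1,\dots,A_s$ be the outputs of $s$ assignment algorithms, and let $\delta\in(0,1)$. From $T$ random labels one can compute, not necessarily efficiently, estimates $\hat W_i$ such that*
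$$\mathcal S=\{S:\ |W(A_i,S)-\hat W_i|\le\eta\ \text{ for all } i\},\qquad \eta=Cb\sqrt{\Big(\frac mT+\frac\ell n\Big)\ln\frac{2s}\delta},$$
*contains $S^*$ with probability at least $1-\delta$. On that event, the $A_i$ with the best worst-case welfare over $\mathcal S$ has true welfare at least $\max_iW(A_i,S^*)-2\eta$.*

## 6 Conclusion

Under independent sampling and bounded loads, historical labels can certify a reviewer assignment without an accurate predictor or a stable algorithm. Forecasting before the venue is known is harder, and forces a tradeoff with optimality.

Three questions remain open. The first is whether the transfer can be computed at the scale of a real conference. The second is whether its high-probability version can be computed in polynomial time. The third is whether the logarithmic gap between Theorems 5 and 6 can be closed.

## Appendix A: Missing Proofs

### A.1 Matchings in a Random Split

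Call a finite-dimensional normed space *$\kappa$-smooth*, for $\kappa\ge1$, if each $y$ has a linear functional $D_y$ such that
$$\|y+z\|^2\le\|y\|^2+2D_y(z)+\kappa\|z\|^2\quad\text{for all }z.$$
Euclidean space is $1$-smooth, and $L_q$ is $(q-1)$-smooth for $q\ge2$ [15].

Fix vectors $(\phi_e)_{e\in E}$ of norm at most $1$ in a $\kappa$-smooth space. For a linear functional $g$, write $g_e=g(\phi_e)$.

**Lemma 8 (Few Level Sets).** *For each $\theta\in(0,1]$, there is a family $\mathcal F_\theta$ of at most $e^{50\kappa\ell/\theta^2}$ subsets of $E$ with the following property. For every $g$ of dual norm at most $1$, some $F\in\mathcal F_\theta$ satisfies*
$$\{e:g_e\ge\theta\}\subseteq F\subseteq\{e:g_e>\theta/2\}.$$

*Proof.* Start from $(y,t)=(0,0)$, where $t$ is a scalar. At each step let $F=\{e:D_y(\phi_e)+t>0\}$, and make one of the following updates if possible.

- If some $e\notin F$ has $g_e\ge\theta$, add $(\phi_e,1)$ to $(y,t)$.
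- If some $e\in F$ has $g_e\le\theta/2$, subtract $(\phi_e,1)$ from $(y,t)$.

In either case, the first-order change in $\|y\|^2+t^2$ is nonpositive. This quantity therefore grows by at most $\kappa+1\le2\kappa$. Meanwhile, $g(y)-\frac34\theta t$ grows by at least $\theta/4$. After $s$ updates, Cauchy–Schwarz gives
$$\frac{s\theta}4\le\frac54\sqrt{2\kappa s},$$
so $s\le50\kappa/\theta^2$.

When no update is possible, $F$ is as required. It is determined by the sequence of signed pairs used, and there are at most $(2N+1)^{50\kappa/\theta^2}$ such sequences. ∎

**Lemma 9 (Approximation from the Past).** *With probability at least $1-N^{-2\kappa}$, a uniform split $\omega$ has the following property. For every assignment $A$ of its current venue, some $H\in\mathcal H(\omega)$ satisfies*
$$\Big\|\sum_e(A_e-H_e)\phi_e\Big\|\le850\,b\sqrt{\kappa\ell n}.$$

*Proof.* If $\kappa\ell>n$, take $H=0$. Otherwise, let $\theta_0$ be the smallest power of two that is at least $\sqrt{\kappa\ell/n}$. Below, $\theta$ ranges over the powers of two in $[\theta_0,1]$.

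For $F\subseteq E$, let $\nu(F)$ be the size of a largest matching in $F$. Let $\nu^\circ(F)$ be the size of a largest matching among the past pairs of $F$.

*Step 1: large matchings appear in the past.* Fix $F$ and a maximum matching in it. Let $X$ count the past pairs of this matching, and let $Y$ count its past papers. Then $Y$ is hypergeometric, and so is $X$ given the split of the papers.

The expectation of a convex function of a sample sum is no larger without replacement than with replacement [16, Theorem 4]. Applying this twice gives
$$\mathbb E\,e^{-X}\le\mathbb E\Big(\frac{1+e^{-1}}2\Big)^Y\le\Big(\frac{3+e^{-1}}4\Big)^{\nu(F)}\le e^{-\nu(F)/8}.$$
Hence $\mathbb P(\nu(F)>8\nu^\circ(F)+8t)\le e^{-t}$.

Take $t=53\kappa\ell/\theta^2$ and apply a union bound. Except with probability $\sum_\theta e^{-3\kappa\ell/\theta^2}\le2e^{-3\kappa\ell}\le N^{-2\kappa}$,
$$\nu(F)\le8\nu^\circ(F)+424\kappa\ell/\theta^2\qquad\text{for all }\theta\text{ and all }F\in\mathcal F_\theta.\tag{3}$$
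Assume (3) from now on.

*Step 2: comparison in each direction.* Let $M$ be a matching of the current venue, and let $g$ have dual norm at most $1$. For every $e$,
$$g_e\le\theta_0+\sum_\theta\theta\,\mathbf 1[g_e\ge\theta].$$
Lemma 8, inequality (3) and the bound $\sum_\theta1/\theta\le2/\theta_0$ give
$$\sum_{e\in M}g_e\le n\theta_0+\frac{848\kappa\ell}{\theta_0}+8\sum_\theta\theta\,\nu^\circ(\{e:g_e>\theta/2\}).$$

Build a matching $G$ greedily from the past pairs with $g_e>0$, in decreasing order of $g_e$. For each $\theta$, its pairs with $g_e>\theta/2$ form a maximal matching among the past pairs with $g_e>\theta/2$. A maximal matching has at least half the maximum size, so
$$\sum_\theta\theta\,\nu^\circ(\{e:g_e>\theta/2\})\le2\sum_{e\in G}\ \sum_{\theta<2g_e}\theta\le8\sum_{e\in G}g_e.$$
By the choice of $\theta_0$,
$$\sum_{e\in M}g_e\le64\sum_{e\in G}g_e+850\sqrt{\kappa\ell n}.\tag{4}$$

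*Step 3: separation.* By König's edge-coloring theorem, $A$ is a sum of $b$ matchings. Also, $64b\,\mathbf 1_G\in\mathcal H(\omega)$. Summing (4) over the $b$ matchings gives
$$\sum_eA_eg_e-\max_{H\in\mathcal H(\omega)}\sum_eH_eg_e\le850\,b\sqrt{\kappa\ell n}.$$
The maximum of the left side over $g$ is the distance from $\sum_eA_e\phi_e$ to the compact convex set $\{\sum_eH_e\phi_e:H\in\mathcal H(\omega)\}$. ∎

Call a split *bad* for $(\phi_e)$ if it lacks the property in Lemma 9. On a bad split, $H=0$ still gives norm at most $bn$.

### A.2 The Transfer Theorem

*Proof of Theorem 2.* Condition on the renumbered pool. This fixes the vector $f\in[0,1]^E$ of true affinities. Because papers and reviewers are i.i.d., the true split remains uniform.

*The case $q=2$.* The rows of the table are i.i.d., and the table is independent of $j^*$. Put $y_j=A_j-H_j$. Conditionally on the table,
$$n^2\,\mathbb E\big(W(A,S^*)-W(H,S^\circ)\big)^2=\frac1J\sum_j\langle f,y_j\rangle^2\le\sum_ew_ef_e^2\le\sum_ew_e.\tag{5}$$
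It therefore suffices to bound the expected optimal value $V$ of (1).

Let $\mathcal Q$ be the set of positive semidefinite $E\times E$ matrices with unit diagonal. For fixed $(H_j)$, semidefinite duality shows that the least feasible $\sum_ew_e$ equals $\max_{Q\in\mathcal Q}\frac1J\sum_jy_j^\top Qy_j$. The average is convex in $(H_j)$ and linear in $Q$, and both domains are compact and convex. By the minimax theorem,
$$V=\max_{Q\in\mathcal Q}\ \frac1J\sum_j\ \min_{H_j\in\mathcal H(\omega_j)}y_j^\top Qy_j.$$

Each $Q$ is the Gram matrix of unit vectors $\phi_e$, so Lemma 9 applies with $\kappa=1$. Since the maximizing $Q$ depends on the table, we use a net.

Choose $\mathcal Q_0\subseteq\mathcal Q$ of size at most $(2n+1)^{N^2}\le N^{N^2}$ that approximates every $Q\in\mathcal Q$ entrywise to within $1/n$. Since $\|y_j\|_1\le65bn$, passing to the net changes each quadratic form by at most $65^2b^2n$.

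For a fixed member of $\mathcal Q_0$, each row is bad independently with probability at most $N^{-2}$. The probability of at least $J/n$ bad rows is at most
$$(enN^{-2})^{J/n}\le N^{-2N^2}.$$
So, except with probability $N^{-N^2}\le1/n$, every member of $\mathcal Q_0$ has fewer than $J/n$ bad rows. In that case
$$V\le850^2b^2\ell n+b^2n+65^2b^2n.$$
Always $V\le b^2n^2$. Hence $\mathbb EV+1\le900^2b^2\ell n$, and (5) gives (2).

*The case $q>2$.* Use a table with one row for every split. Place $A$ in the row of the true split, and fresh runs of the algorithm in the other rows. The law of this table does not depend on which split is true. Thus the true row is again uniform given the table.

From the table alone, choose $(H_\omega)$ to minimize
$$\max_{f\in\{0,1\}^E}\ \operatorname{avg}_\omega|\langle f,A_\omega-H_\omega\rangle|^q,$$
and return the matrix in the true row. By convexity, the maximum is unchanged if $f$ ranges over $[0,1]^E$. The optimal value therefore bounds $n^q$ times the conditional $q$th moment of the error.

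By the minimax theorem, this value is
$$\max_\mu\ \operatorname{avg}_\omega\ \min_{H\in\mathcal H(\omega)}\Big\|\sum_e(A_\omega-H)_e\phi_e\Big\|_{L_q(\mu)}^q,$$
where $\mu$ ranges over distributions on $\{0,1\}^E$ and $\phi_e(f)=f_e$.

Apply Lemma 9 with $\kappa=q-1$. Bad splits contribute at most $N^{-2(q-1)}(bn)^q\le b^q$. The value is thus at most $(850b\sqrt{(q-1)\ell n})^q+b^q$, which gives (2). ∎

### A.3 Constructing Certificates

*Proof of Theorem 3.* The matrix $H$ satisfies $\|H\|_1\le64bn$ and $\|H\|_F^2\le(64b)^2n$. In each part we construct a conditionally unbiased estimate of the transferred welfare. Its variance adds to the square error in Theorem 2.

*Part 1.* For the labelled pairs $e_1,\dots,e_T$, let
$$\hat W=\frac mT\sum_iH_{e_i}S^\circ_{e_i}.$$
Its conditional mean is $W(H,S^\circ)$. Its conditional variance is at most $\frac m{nT}\|H\|_F^2\le(64b)^2m/T$.

*Part 2.* If $H=0$, return $0$. Otherwise, sample $T$ pairs independently with probabilities proportional to $H$, and multiply their mean label by $\|H\|_1/n$. The variance is at most $(64b)^2/T$.

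*Part 3.* Shuffle the list of historical reviewers. The labelled pairs now form a uniform perfect matching $\sigma$ between the $T$ papers and the $T$ reviewers, independent of the two lists.

Form $\lfloor T/n\rfloor$ disjoint groups of $n$ papers and $\lfloor T/m\rfloor$ disjoint groups of $m$ reviewers. Each combination of two groups is a past venue, and there are at least $T^2/(4nm)$ combinations. Run Algorithm 1 for each, and let $\bar H$ be the average of the outputs, viewed as $T\times T$ matrices.

By convexity, the transfer error of $\bar H$ obeys (2) with $q=2$. The outputs have disjoint supports, so
$$\|\bar H\|_F^2\le(64b)^2n\cdot\frac{4nm}{T^2}.$$
Let
$$\hat W=\frac Tn\sum_i\bar H_{i,\sigma(i)}f^*(p_i,r_{\sigma(i)}).$$
This is unbiased for the transferred welfare, because $\bar H$ does not depend on $\sigma$.

For any matrix $a$, the variance of $\sum_ia_{i,\sigma(i)}$ is at most $\|a\|_F^2/(T-1)$ [17]. The variance of $\hat W$ is therefore at most $8(64b)^2m/T$. ∎

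*Proof of Corollary 7.* Let $t=\max\{2,\ln(3s/\delta)\}$. Apply Theorem 2 to each algorithm with $q=t$. By Markov's inequality, each transfer error is at most $Cb\sqrt{t\ell/n}$, except with probability $e^{-t}$.

The estimate in part 1 of Theorem 3 averages $T$ independent variables in $[0,64bm]$, each with variance at most $(64b)^2m$. By Bernstein's inequality, its sampling error is at most $Cb(\sqrt{mt/T}+mt/T)$, except with probability $2e^{-t}$.

Clip each estimate to $[0,b]$. If $mt>T$, the claimed bound is then trivial, and otherwise the square root dominates. A union bound shows that $S^*\in\mathcal S$ with probability at least $1-\delta$. On that event, for every $i$,
$$W(A_i,S^*)-2\eta\le\inf_{S\in\mathcal S}W(A_i,S)\le W(A_i,S^*).$$
The last claim follows. ∎

### A.4 The Lower Bound for Certificates

*Proof of Theorem 4.* We prove the two terms separately and use whichever construction gives the larger bound. In each, $f^*$ is random, and a bound on the average error implies the same bound for some fixed $f^*$.

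Papers and reviewers carry uniform identifiers from a finite set. We take this set so large that all sampled identifiers are distinct with probability $1-o(1)$, and we work on that event.

*The term $m/T$.* Give each paper and reviewer a uniform type in $\{1,\dots,n\}$. Let $\hat f$ indicate equal types, and let the algorithm be the LP.

Let $\eta=\min\{\frac14,\frac1{20}\sqrt{n/T}\}$, and let $\sigma$ be a uniform sign. On pairs of equal type, let the values of $f^*$ be independent bits of mean $\frac12+\sigma\eta$. On other pairs, let $f^*=0$.

Let $X\le n$ count the assigned pairs of equal type. It is at least the number of types present on both sides, so $\mathbb EX\ge(1-1/e)^2n\ge n/3$. Hence $\mathbb P(X\ge n/6)\ge1/6$. The number of labels on pairs of equal type has mean $T/n$, so it exceeds $12T/n$ with probability at most $1/12$.

With constant probability, then, $X\ge n/6$ and there are at most $12T/n$ informative labels. Condition on such venues, assignment and label positions.

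The laws of the labels under the two signs have KL divergence at most $(12T/n)\cdot16\eta^2<1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. Given $\sigma$ and the labels, $W(A,S^*)$ has mean $(X/n)(\frac12+\sigma\eta)$, and these two means differ by at least $\eta/3$. By Jensen's inequality and the two-point testing bound, every estimator has mean square error at least $c\eta^2$.

*The term $\ln n/n$.* Let $\mu=\frac12\ln n$. Color all possible pairs independently and uniformly with $Z=\lceil n^2/\mu\rceil$ colors. Give each color an independent fair bit, and let $f^*$ be the bit of a pair's color. The algorithm knows the coloring but not the bits.

The number of colors absent from the past venue has mean $(1+o(1))n^{3/2}/\mu$. Its variance is at most its mean, since absences are negatively correlated. So at least $n$ colors are absent with probability $1-o(1)$.

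The algorithm examines $n$ absent colors in turn, and stops once $n/2$ papers are assigned. For each color, it considers the current pairs of that color whose endpoints are both free. It assigns them all if they form a matching of size at least $\mu/8$.

Expose the positions of these colors one at a time. With probability $1-o(1)$, they occupy at most $2n\mu$ pairs in total. While this bound holds and the algorithm has not stopped, at least $n^2/5$ free pairs are unexposed. Each has the next color independently, with probability between $1/Z$ and $2/Z$.

By Chebyshev's inequality, at least $\mu/8$ of them have that color with probability $1-o(1)$. Two of those share an endpoint with probability $O(n^3/Z^2)=o(1)$. Each step thus succeeds with conditional probability $1-o(1)$, and the algorithm assigns at least $n/2$ papers with probability $1-o(1)$.

Fix a coloring for which this last probability is at least $1/2$. The bits of absent colors are independent of everything the estimator sees. If the algorithm assigns $s_z$ pairs of color $z$, and at least $n/2$ pairs in total, the conditional variance of $W(A,S^*)$ is
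$$\frac1{4n^2}\sum_zs_z^2\ge\frac1{4n^2}\cdot\frac\mu8\cdot\frac n2=\frac{\ln n}{128n}.\qquad∎$$

### A.5 The Predictable Rule

We use the following consequence of [14, Theorem 1.1], applied to the intersection of two partition matroids. Let $x$ be a convex combination of assignments, and let $0<\gamma\le1/2$. The rounding procedure returns an assignment $A$ with $\mathbb EA=(1-\gamma)x$. Moreover, for each fixed $S\in[0,1]^{n\times m}$ and $t>0$,
$$\mathbb P\big(|\langle S,A-\mathbb EA\rangle|\ge t\big)\le2e^{-c\gamma t^2/(nk)}.\tag{6}$$

*Proof of Theorem 5.* Let $K=nk$. The objective of Algorithm 2 is strongly convex, so it has a unique minimizer. The optimality conditions are
$$z_v:=b_v(1+\lambda\pi_v)-\sum_{e\ni v}x_e\ge0,\qquad z_v\pi_v=0.\tag{7}$$

*Feasibility.* If $\pi_v>0$, then
$$1\le\sum_{e\ni v}x_e\le\max(n,m)\,e^{1/\tau-\pi_v}.$$
Hence $\pi_v\le1/\tau+\ell\le2/\tau$. By (7), every load is at most $(1+\varepsilon/4)b_v$. So $x/(1+\varepsilon/4)$ satisfies the load constraints, and by integrality of bipartite flows it is a convex combination of assignments.

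*Welfare.* Every assignment $A'$ satisfies
$$\frac{\langle\hat S,A'\rangle}\tau\le\sum_e\max(t_e,0)+\sum_vb_v\pi_v.$$
By (7) and the definition of $x$,
$$\frac{\langle\hat S,x\rangle}\tau\ge\sum_e\max(t_e,0)+\sum_vb_v\pi_v-\sum_ex_e\ln\frac1{x_e}.$$
Since $x\ln(1/x)\le x\ell+e^{-\ell}$, the last sum is at most $2K\ell$. So $\langle\hat S,x\rangle$ is at least the optimum minus $\varepsilon K/4$. Scaling and rounding lose at most a further $3\varepsilon K/4$ in expectation, because the optimum is at most $K$. Dividing by $n$ proves the first claim.

*Stability.* Replace one paper or reviewer $v_0$, and use primes for the new solution. For $v\ne v_0$, define
$$d_p=\pi_p-\pi'_p\ \text{ for papers},\qquad d_r=\pi'_r-\pi_r\ \text{ for reviewers}.$$
The function $\min(1,e^t)$ is nondecreasing, and its slope never exceeds its value. Hence, for each pair $e=(p,r)$ avoiding $v_0$,
$$x'_e-x_e=c_e(d_p-d_r)\quad\text{with}\quad0\le c_e\le\max(x_e,x'_e).$$
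In particular, $\sum_{e\ni v}c_e\le3b_v$. Until the end of this step, sums omit $v_0$ and its pairs.

Subtracting the two versions of (7) gives
$$\lambda b_vd_v+\sum_{v'}c_{vv'}(d_v-d_{v'})=\zeta_v+s_v.$$
Here $\zeta_v=z_v-z'_v$ for papers and $\zeta_v=z'_v-z_v$ for reviewers, so $\zeta_vd_v\le0$ by (7). The term $s_v$ is, up to sign, the change on the pair joining $v$ to $v_0$. Thus $\sum_v|s_v|\le3b$.

Let $h$ be odd and nondecreasing. Multiply by $h(d_v)$ and sum over $v$. Since $|d_v|\le2/\tau$,
$$\sum_ec_e(d_p-d_r)\big(h(d_p)-h(d_r)\big)+\lambda\sum_vb_vd_vh(d_v)\le3b\,h(2/\tau).\tag{8}$$

First take $h=\operatorname{sign}$. This gives $\sum_vb_v|d_v|\le3b/\lambda$.

Next let $a=1/(\lambda K)$, and take $h(t)=\operatorname{sign}(t)\ln(1+|t|/a)$. Then $h'(t)=1/(a+|t|)$ and $h(2/\tau)=\ln(1+\varepsilon K/4)\le\ell$. So (8) gives
$$\sum_e\frac{c_e(d_p-d_r)^2}{a+|d_p|+|d_r|}\le3b\ell.$$
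The bound from the first choice of $h$ gives
$$\sum_ec_e(a+|d_p|+|d_r|)\le3Ka+\frac{9b}\lambda\le\frac{12b}\lambda.$$
By Cauchy–Schwarz, and because $1/\lambda=64\ell/\varepsilon^2$,
$$\sum_e|x'_e-x_e|\le6b\sqrt{\ell/\lambda}=48b\ell/\varepsilon.$$

*Concentration.* Including the pairs at $v_0$, the replacement changes $\langle S^*,x\rangle$ by at most $51b\ell/\varepsilon$. By McDiarmid's inequality, the values of this quantity on the two venues differ by at most
$$\frac{Cb\ell}\varepsilon\sqrt{(n+m)\ln(2/\delta)},$$
except with probability $\delta/2$.

Scaling and rounding multiply both conditional means by the same factor, which is at most $1$. By (6), the two roundings add at most $C\sqrt{K\ln(2/\delta)/\varepsilon}$, except with probability $\delta/2$. Dividing by $n$ completes the proof. ∎

### A.6 The Lower Bound for Forecasts

*Proof of Theorem 6.* Set
$$L=\big\lfloor\min\{2^{-22}/\varepsilon,\ 2^{-9}\sqrt n\}\big\rfloor,\qquad\rho=2^{16}L,\qquad D=\sqrt{\rho L},\qquad B=\Big\lfloor\frac n{2D^2}\Big\rfloor.$$
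Then $L\ge1$, $4D^2\le n$, $B\ge n/(4D^2)$ and $\varepsilon D\le2^{-14}$.

*The instance.* There are $B$ blocks. Each has paper types $1,\dots,L$ and reviewer types $1,\dots,L+1$. Every type has probability $\rho/n$, except that reviewer type $1$ has probability $\rho/(2n)$. The remaining probability goes to null types.

Within a block, a paper of type $i$ has positive predicted affinity with reviewer types $i$ and $i+1$. We call pairs of the second kind *forward*. The predicted affinity is $1/2$ if the reviewer has type $L+1$, and $1$ otherwise. All other predicted affinities are $0$.

*Good blocks.* Fix a block. Let $P_i$ and $R_i$ count its papers and reviewers of types at most $i$. Their means are $i\rho$ and $(i-\frac12)\rho$. Call the block *good* if all these counts are within $\rho/4$ of their means.

If $\mathbb EP_i=n\beta_i$, then $(P_i-n\beta_i)/(1-\beta_i)$ is a martingale in $i$, and $\beta_i\le1/2$. Doob's inequality gives $\mathbb E\max_i(P_i-\mathbb EP_i)^2\le16L\rho$. The same holds for $R_i$. A block therefore fails to be good with probability at most $512L/\rho=1/128$.

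Say that a participant is *covered* if it is assigned through a pair of positive predicted affinity. Let $U$ count the block's uncovered papers together with its uncovered reviewers of types at most $L$. The predicted score within the block is then $(P_L+R_L-U)/2$.

In a good block, $R_i\le P_i\le R_{i+1}$ for all $i\le L$. Matching papers and reviewers in order of type achieves $U=0$, so the block's loss against the optimum is $U/2$.

Losses are nonnegative, add over blocks, and total at most $\varepsilon n$ in expectation. For a uniformly random block, Markov's inequality gives
$$\mathbb P(\text{good and }U\ge D/16)\le\frac{2\varepsilon n/B}{D/16}\le128\varepsilon D\le\frac1{128}.$$

*Forward pairs fluctuate.* The number of assigned forward pairs with paper type $i$ equals the number of covered papers of types at most $i$, minus the number of covered reviewers of types at most $i$. Let $X$ count all assigned forward pairs in the block, and let $Y=\sum_{i\le L}(P_i-R_i)$. Then $|X-Y|\le LU$.

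Use primes for an independent venue and run of the algorithm. The difference $Y-Y'$ is a sum of independent symmetric variables bounded by $L$. The papers alone show that its variance $V$ satisfies
$$V\ge\rho\sum_{i\le L}i^2\ge L^2D^2/3.$$
Its fourth moment is at most $3V^2+L^2V\le4V^2$. By the Paley–Zygmund inequality, $|Y-Y'|\ge LD/4$ with probability at least $1/8$.

Subtracting the four failure probabilities above, a uniformly random block has $|X-X'|\ge LD/8$ with probability at least $1/16$. So, with probability at least $1/32$, this holds for at least $B/32$ blocks. In that case
$$\sum_{j\le B}(X_j-X'_j)^2\ge2^{-13}L^2n.$$

*The true affinities.* Let $f^*$ equal an independent fair bit $\xi_j$ on the forward pairs of block $j$, and $0$ elsewhere. The true welfares $W$ and $W'$ on the two venues satisfy
$$W-W'=\frac1n\sum_j\xi_j(X_j-X'_j).$$
Center the bits, and apply symmetry and the Paley–Zygmund inequality. With probability at least $3/32$ over the bits,
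$$|W-W'|\ge\frac1{4n}\Big(\sum_j(X_j-X'_j)^2\Big)^{1/2}.$$
Hence some fixed choice of bits gives $\mathbb P(|W-W'|\ge cL/\sqrt n)\ge c$.

On this event, any forecast misses one of $W$ and $W'$ by at least $cL/(2\sqrt n)$. A forecast independent of both misses each with the same probability. Finally, $L/\sqrt n\ge c\min\{1,1/(\varepsilon\sqrt n)\}$, which completes the proof. ∎
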